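\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\act}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotic Freeness of Layerwise Jacobians\\ by One Reflection per Layer:\\ The Haar Orthogonal Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free probability computes the spectra of the Jacobian and of the Fisher information matrix of a wide neural network, provided that the weights are asymptotically free from the derivatives of the activations. Collins and Hayase proved this freeness for the multilayer perceptron (MLP) with Haar orthogonal weights. We give a short proof of their theorem. In each layer we multiply the weight by the reflection that exchanges the direction of the incoming signal with an independent uniform direction. This changes the weight by a matrix of rank at most one, and the new weights are Haar distributed and exactly independent of the entire forward pass. The theorem is thereby reduced to the classical case of independent matrices. The same construction shows that a hypothesis of the theorem, the existence of a limit joint distribution for the derivatives, always holds.
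\end{abstract}

\tableofcontents

\section{Introduction}

Free probability theory, introduced by Voiculescu, describes polynomials in large random matrices that are in generic position \cite{Voi,MS}. Such polynomials occur throughout the study of deep neural networks at initialization. For a multilayer perceptron (MLP) with weights $W_1,\dots,W_L$, the Jacobian of the $\ell$-th layer with respect to the input is
\begin{equation}\label{eq:J}
J_\ell=D_\ell W_\ell\cdots D_1W_1,
\end{equation}
where the diagonal matrix $D_k$ holds the derivatives of the $k$-th activation. Dynamical isometry asks that the singular values of $J_L$ stay near one, and it is the main reason to choose orthogonal weights \cite{SMG,PSG}. A second example comes from the Fisher information matrix per sample, whose spectrum was studied in \cite{HK} through the recursion
\begin{equation}\label{eq:H}
H_1=I,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top .
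\end{equation}
Here $\hat q_\ell$ is the mean square of the output of the $\ell$-th layer.

Both computations require the weights to be asymptotically free from the matrices $D_\ell$. This would be classical if the two families were independent. They are not, because $D_\ell$ is computed from $W_1,\dots,W_\ell$. Collins and Hayase \cite{CH} overcame this dependence for Haar orthogonal weights. We show that one random reflection in each layer removes it.

\subsection{Main Results}

We reprove the main theorem of \cite{CH}, Theorem~4.1 there: if $(D_1,\dots,D_L)$ has a limit joint distribution almost surely, then the families
\[
(W_1,W_1^\top),\ \dots,\ (W_L,W_L^\top),\ (D_1,\dots,D_L)
\]
are asymptotically free almost surely (Theorem~\ref{thm:main}).

The idea can be seen in a single layer. Let $O$ be a Haar orthogonal matrix and $u$ a fixed unit vector. Take an independent uniform unit vector $v$, let $R$ be the reflection exchanging $u$ and $v$, and set $V=OR$. Whatever the value of $v$, the matrix $V$ is Haar, so $V$ and $v$ are independent. Consequently, whatever the value of $V$, the vector $Ou=Vv$ is uniform. Thus $V$ is independent of $Ou$, although $\rank(O-V)\le1$. Lemma~\ref{lem:key} does this in every layer, and a change of rank one does not affect limits of normalized traces.

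After proving the theorem, we use the same lemma to show that its hypothesis is automatic (Proposition~\ref{prop:D}). The freeness statements needed for \eqref{eq:J} and \eqref{eq:H}, which have separate inductive proofs in \cite{CH}, then become a corollary (Corollary~\ref{cor:pairs}).

\subsection{Related Works}

The closest work is \cite{CH}, which contains the only earlier proof of the full statement that we know. Two ideas here are taken from it: the dependence is confined to one direction in each layer, and once that direction is dealt with one can apply the theorem of Collins and \'Sniady \cite{CS} on independent Haar matrices. Our contribution is the way the dependence is removed. The two arguments are compared in Section~\ref{sec:discussion}.

Orthogonal weights were considered earlier in the preprint \cite{Hay}, which concerns freeness of certain pairs of matrices. Pastur \cite{PasO} obtained the limit singular value distribution of $J_L$ by Stieltjes transform methods. His argument also multiplies a weight on the right, in order to align the input with a fixed basis vector. For Gaussian weights, see \cite{HN,PasG,Yang}.

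The use of reflections to describe Haar measure is classical \cite{Ste}. The law of a Haar matrix given its action on a few vectors is a standard tool in approximate message passing \cite{RSF}, and Lu \cite{Lu} realizes it by reflections chosen adaptively along an iteration. The one-layer statement above can also be deduced from these descriptions, so we do not claim it as a new property of Haar measure. They leave a Haar matrix of smaller dimension, whereas reflecting to a \emph{random} direction keeps the dimension and requires no decomposition of the measure.

\subsection{Organization of the Paper}

Section~\ref{sec:preliminaries} fixes the model and states the classical theorem for independent matrices. Section~\ref{sec:key} constructs the reflections. Section~\ref{sec:main} proves the main theorem and then removes its hypothesis. Section~\ref{sec:appl} recovers the spectra of \eqref{eq:J} and \eqref{eq:H}, and Section~\ref{sec:discussion} comments on the proof. Appendix~\ref{app} records a routine conditioning argument.

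\section{Preliminaries}\label{sec:preliminaries}

\subsection{Setting of MLP}\label{ssec:setting}

The model is that of \cite[Section~2.1]{CH}. The depth $L$ is fixed and the width $N$ tends to infinity. We usually suppress $N$ from the notation. Starting from a random input $x^0\in\R^N$, define for $\ell=1,\dots,L$
\begin{equation}\label{eq:mlp}
\begin{gathered}
h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\act^\ell(h^\ell),\\
D_\ell=\diag\bigl((\act^\ell)'(h^\ell_1),\dots,(\act^\ell)'(h^\ell_N)\bigr),
\end{gathered}
\end{equation}
where $\act^\ell\colon\R\to\R$ is applied to each coordinate. The assumptions on the distributions are the following.
\begin{itemize}
\item[(d1)] Almost surely $\|x^0\|_2/\sqrt N\to r_0$, for a constant $r_0>0$.
\item[(d2)] $W_\ell=\sigma_\ell O_\ell$, where $\sigma_\ell>0$ is a constant and $O_\ell$ is Haar distributed on the orthogonal group $\mathbf O_N$.
\item[(d3)] For each $N$, the variables $x^0,O_1,\dots,O_L$ are independent.
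\end{itemize}
Nothing is assumed about the dependence between different widths. The assumptions on each activation are the following.
\begin{itemize}
\item[(a1)] $\act^\ell$ is continuous, not identically zero, and differentiable outside a finite set.
\item[(a2)] $(\act^\ell)'$ is bounded and continuous almost everywhere.
\end{itemize}
On the finite exceptional set we give $(\act^\ell)'$ arbitrary fixed values. By the mean value theorem $\act^\ell$ is Lipschitz, so the Gaussian integrability also assumed in \cite{CH} is automatic.

\subsection{Basic Notations}

We write $\|x\|_2$ for the Euclidean norm of a vector, $\|X\|$ for the operator norm of a matrix, and $\tr=N^{-1}\Tr$. A \emph{uniform} vector is one distributed uniformly on the unit sphere of $\R^N$. Since $|\Tr X|$ is at most the sum of the singular values of $X$,
\begin{equation}\label{eq:rank}
|\tr X|\le \frac{\rank X}{N}\,\|X\|.
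\end{equation}
A letter without a subscript denotes an $L$-tuple. For example, $W=(W_1,\dots,W_L)$ and $W^\top=(W_1^\top,\dots,W_L^\top)$. Products such as $\sigma V$ are taken componentwise.

\subsection{Asymptotic Freeness}

Let $(\mathfrak A,\tau)$ be a unital $C^*$-algebra with a faithful tracial state. An element $a$ is \emph{centered} if $\tau(a)=0$. Unital subalgebras are \emph{free} if $\tau(a_1\cdots a_n)=0$ whenever each $a_i$ is a centered element of one of them and neighboring factors are taken from different ones. Families of elements are free if the unital algebras they generate are free. A \emph{Haar unitary} is a unitary all of whose nonzero powers are centered.

A tuple $X(N)$ of matrices \emph{converges in distribution} to a tuple $a$ in $\mathfrak A$ if $\tr M(X(N))\to\tau(M(a))$ for every noncommutative monomial $M$. We then say that it has a \emph{limit joint distribution}. Families of random matrices are \emph{asymptotically free almost surely} if, with probability one, they converge jointly in distribution to fixed free families. See \cite{MS} for background.

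\subsection{Haar Distributed Orthogonal Random Matrices}

We use one result from random matrix theory, the same one on which \cite{CH} rests.

\begin{prop}[Collins--\'Sniady]\label{prop:CS}
Let $A=(A_1,\dots,A_L)$ be real symmetric $N\times N$ random matrices, with norms bounded by a constant, that converge in distribution almost surely to $d=(d_1,\dots,d_L)$. Let $V_1,\dots,V_L$ be Haar distributed on $\mathbf O_N$, and suppose that $V_1,\dots,V_L,A$ are independent for each $N$. Then almost surely $(V,V^\top,A)$ converges in distribution to $(w,w^*,d)$, where $w_1,\dots,w_L$ are Haar unitaries and the families $(w_1,w_1^*),\dots,(w_L,w_L^*),d$ are free.
\end{prop}

For deterministic $A$ this is \cite[Theorem~5.2]{CS}. The case of random $A$ follows by conditioning on $A$; the details are in Appendix~\ref{app}.

\section{Key to Asymptotic Freeness}\label{sec:key}

\subsection{Notations}

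For unit vectors $u,v\in\R^N$, let
\[
R(u,v)=I-2\,\frac{(u-v)(u-v)^\top}{\|u-v\|_2^2}\quad(u\ne v),\qquad R(u,u)=I.
\]
This matrix is orthogonal, maps $v$ to $u$, and differs from $I$ by a matrix of rank at most one.

Enlarging the probability space, take uniform vectors $v_1,\dots,v_L$, independent of one another and of the network. Let $u_\ell=x^{\ell-1}/\|x^{\ell-1}\|_2$, or any fixed unit vector if $x^{\ell-1}=0$. Set
\begin{equation}\label{eq:V}
V_\ell=O_\ell\,R(u_\ell,v_\ell),\qquad y_\ell=O_\ell u_\ell=V_\ell v_\ell .
\end{equation}
Then
\begin{equation}\label{eq:two}
\rank(W_\ell-\sigma_\ell V_\ell)\le1,\qquad h^\ell=\sigma_\ell\|x^{\ell-1}\|_2\,y_\ell .
\end{equation}

\subsection{Independence from the Forward Pass}

\begin{lemma}\label{lem:key}
Each $V_\ell$ is Haar distributed, each $y_\ell$ is uniform, and the variables $x^0,V_1,y_1,\dots,V_L,y_L$ are independent. In particular, $V_1,\dots,V_L$ and the tuple $D$ are independent.
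\end{lemma}

\begin{proof}
Fix $\ell$, and let $\mathcal F$ be the $\sigma$-algebra generated by $x^0$ and $(O_k,v_k)_{k<\ell}$. Then $u_\ell$ and $(V_k,y_k)_{k<\ell}$ are $\mathcal F$-measurable, and $\mathcal F,v_\ell,O_\ell$ are independent.

First condition on $\mathcal F$ and $v_\ell$. The reflection $R(u_\ell,v_\ell)$ is then fixed and $O_\ell$ is Haar, so $V_\ell$ is Haar by right invariance. Hence $\mathcal F,v_\ell,V_\ell$ are independent.

Next condition on $\mathcal F$ and $V_\ell$. By the previous step $v_\ell$ is still uniform, so $y_\ell=V_\ell v_\ell$ is uniform. Hence $\mathcal F,V_\ell,y_\ell$ are independent. Induction on $\ell$ gives the first assertion.

By \eqref{eq:mlp} and the second formula in \eqref{eq:two}, the vectors $h^1,x^1,\dots,h^L$ are determined successively by $x^0,y_1,\dots,y_L$. So $D$ is a function of these variables, which gives the second assertion.
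\end{proof}

\section{Asymptotic Freeness of Layerwise Jacobians}\label{sec:main}

\begin{thm}[{\cite[Theorem~4.1]{CH}}]\label{thm:main}
In the setting of Section~\ref{ssec:setting}, suppose that $(D_1,\dots,D_L)$ has a limit joint distribution almost surely. Then the $L+1$ families
\[
(W_1,W_1^\top),\ \dots,\ (W_L,W_L^\top),\ (D_1,\dots,D_L)
\]
are asymptotically free almost surely as $N\to\infty$.
\end{thm}

\begin{proof}
Let $C$ be a common bound for the numbers $\sigma_\ell$ and the functions $|(\act^\ell)'|$, and let $M$ be a monomial of degree $n$. In $M(W,W^\top,D)$, replace the factors $W_\ell$ and $W_\ell^\top$ by $\sigma_\ell V_\ell$ and $\sigma_\ell V_\ell^\top$, one at a time. By \eqref{eq:two}, each step changes the product by a matrix of rank at most one and norm at most $2C^n$. So \eqref{eq:rank} gives
\begin{equation}\label{eq:compare}
\bigl|\tr M(W,W^\top,D)-\tr M(\sigma V,\sigma V^\top,D)\bigr|\le\frac{2nC^n}{N}.
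\end{equation}
By Lemma~\ref{lem:key}, Proposition~\ref{prop:CS} applies to $V$ and $A=D$. Together with \eqref{eq:compare}, it shows that almost surely $(W,W^\top,D)$ converges in distribution to $(\sigma w,\sigma w^*,d)$, whose $L+1$ families are free.
\end{proof}

\begin{rmk}
The proof used only (d2), (d3), and the facts that $\act^\ell$ is Borel and $(\act^\ell)'$ is bounded and Borel.
\end{rmk}

The main theorem is now proved. We turn to its hypothesis, which is left as an assumption in \cite{CH}. Let $Z=(Z_1,\dots,Z_L)$ be a standard Gaussian vector, and define recursively
\[
q_\ell=\sigma_\ell^2r_{\ell-1}^2,\qquad
r_\ell=\bigl(\E\bigl[\act^\ell(\sqrt{q_\ell}\,Z_\ell)^2\bigr]\bigr)^{1/2}.
\]
These numbers are finite and positive, since $\act^\ell$ is Lipschitz and not identically zero. The next proof uses the Gaussian representation of a uniform vector, as \cite[Section~2.5]{CH} does for one layer. The independence of $y_1,\dots,y_L$ lets us treat all layers together.

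\begin{prop}\label{prop:D}
Almost surely, $\|x^\ell\|_2/\sqrt N\to r_\ell$ for each $\ell$, and $D$ converges in distribution to the commuting, classically independent variables $d_\ell=(\act^\ell)'(\sqrt{q_\ell}\,Z_\ell)$. Thus the hypothesis of Theorem~\ref{thm:main} always holds.
\end{prop}

\begin{proof}
Let $g^\ell=\rho_\ell y_\ell$, where $\rho_1,\dots,\rho_L$ are further independent variables with the $\chi_N$ distribution. By Lemma~\ref{lem:key}, $g^1,\dots,g^L$ are independent standard Gaussian vectors in $\R^N$. For each continuous $f\colon\R^L\to\R$ of polynomial growth,
\begin{equation}\label{eq:lln}
\frac1N\sum_{i=1}^N f(g^1_i,\dots,g^L_i)\to\E f(Z)\quad\text{almost surely}.
\end{equation}
Indeed, the fourth central moment of the average is $O(N^{-2})$, and the Borel--Cantelli lemma applies. In particular $\|g^\ell\|_2/\sqrt N\to1$.

By \eqref{eq:two}, $h^\ell=s_\ell g^\ell$ with $s_\ell=\sigma_\ell\|x^{\ell-1}\|_2/\|g^\ell\|_2$. Suppose that $\|x^{\ell-1}\|_2/\sqrt N\to r_{\ell-1}$, which for $\ell=1$ is (d1). Then $s_\ell\to\sqrt{q_\ell}$. With $C$ a Lipschitz constant of $\act^\ell$,
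\[
\|x^\ell-\act^\ell(\sqrt{q_\ell}\,g^\ell)\|_2\le C\,|s_\ell-\sqrt{q_\ell}|\,\|g^\ell\|_2=o(\sqrt N).
\]
Hence $\|x^\ell\|_2/\sqrt N\to r_\ell$ by \eqref{eq:lln}. By induction, these limits hold almost surely for every $\ell$.

Apply \eqref{eq:lln} to a countable convergence-determining set of functions. Almost surely, the empirical measure of the points $(g^1_i,\dots,g^L_i)$ converges weakly to the law of $Z$. By Slutsky's lemma, that of the points $(h^1_i,\dots,h^L_i)$ converges weakly to the law of $(\sqrt{q_\ell}\,Z_\ell)_\ell$, which has a density. For integers $k_\ell\ge0$, the function $t\mapsto\prod_\ell(\act^\ell)'(t_\ell)^{k_\ell}$ is bounded and continuous almost everywhere. The portmanteau theorem therefore gives $\tr(D_1^{k_1}\cdots D_L^{k_L})\to\E[d_1^{k_1}\cdots d_L^{k_L}]$.
\end{proof}

We can now deduce \cite[Propositions~4.2 and~4.3]{CH}. Define $J_\ell$ and $H_\ell$ by \eqref{eq:J} and \eqref{eq:H}, with $\hat q_\ell=\|x^\ell\|_2^2/N$ and $J_0=I$.

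\begin{cor}\label{cor:pairs}
For $\ell=1,\dots,L$, the matrices $J_\ell J_\ell^\top$ and $H_\ell$ have limit spectral distributions almost surely, and each of the pairs
\[
\bigl(W_\ell J_{\ell-1}J_{\ell-1}^\top W_\ell^\top,\ D_\ell^2\bigr),\qquad (H_\ell,\ D_\ell)
\]
is asymptotically free almost surely.
\end{cor}

\begin{proof}
All these matrices are polynomials in $(W,W^\top,D)$, with coefficients that converge because $\hat q_k\to r_k^2$. So they converge jointly in distribution, by Theorem~\ref{thm:main} and Proposition~\ref{prop:D}. They are symmetric with almost surely bounded norms, so their spectral distributions converge.

Let $\mathfrak B$ be the unital algebra generated by $d$ and $(w_k,w_k^*)_{k<\ell}$. It is free from $(w_\ell,w_\ell^*)$. The limit of each pair has its first entry in $w_\ell\mathfrak Bw_\ell^*$ and its second in $\mathfrak B$. These two algebras are free: an alternating product of their centered elements is a product in which centered elements of $\mathfrak B$ alternate with the centered elements $w_\ell$ and $w_\ell^*$, so its trace vanishes.
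\end{proof}

\section{Application}\label{sec:appl}

We recall how the formulas of \cite{PSG,HK}, justified in \cite[Section~5]{CH}, follow. Let $\nu_\ell$ be the law of $d_\ell^2$. For free positive elements $a,b$ with laws $\mu,\nu$, the law of $b^{1/2}ab^{1/2}$ is denoted by $\mu\boxtimes\nu$. We write $f_*\mu$ for the image of $\mu$ under $f$.

\subsection{Jacobian and Dynamical Isometry}

Let $\xi_\ell$ be the limit spectral distribution of $J_\ell J_\ell^\top$. By cyclicity of the trace, this matrix has the same moments as the product of the first pair in Corollary~\ref{cor:pairs}. Hence $\xi_\ell=(t\mapsto\sigma_\ell^2t)_*(\xi_{\ell-1}\boxtimes\nu_\ell)$ with $\xi_0=\delta_1$, that is,
\[
\xi_\ell=(t\mapsto\sigma_1^2\cdots\sigma_\ell^2\,t)_*(\nu_1\boxtimes\cdots\boxtimes\nu_\ell).
\]

\subsection{Fisher Information Matrix}

Let $\mu_\ell$ be the limit spectral distribution of $H_\ell$, so that $\mu_1=\delta_1$. By Corollary~\ref{cor:pairs}, that of $D_\ell H_\ell D_\ell$ is $\mu_\ell\boxtimes\nu_\ell$. Conjugation by $O_{\ell+1}$ preserves the spectrum, so \eqref{eq:H} gives
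\[
\mu_{\ell+1}=(t\mapsto r_\ell^2+\sigma_{\ell+1}^2t)_*(\mu_\ell\boxtimes\nu_\ell)\qquad(1\le\ell<L).
\]

\section{Discussion}\label{sec:discussion}

The proof in \cite{CH} multiplies $W_\ell$ by a random orthogonal matrix that \emph{fixes} $x^{\ell-1}$. The fresh Haar matrix then has size $N-1$ and acts on a random hyperplane that varies with the layer. To use it, that proof constructs a basis for each layer by the Gram--Schmidt process and establishes an invariance of the joint law of the network through characteristic functions (Lemma~3.1 there). It then compresses all matrices to size $N-1$, controlling the error by the noncommutative H\"older inequality (Lemma~3.2), and restores orthogonality by singular value decompositions (Lemma~3.3).

The reflection in \eqref{eq:V} instead \emph{moves} $x^{\ell-1}$ to a random direction, and none of those four steps is needed. The matrices $V_\ell$ are already Haar of size $N$, and the matrices $D_\ell$ are left as they are. The only estimate is \eqref{eq:compare}, which holds at every sample point and for every $N$.

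The proof of Theorem~\ref{thm:main} uses little of the architecture. It needs only that each weight is applied once, to a vector determined by what precedes it. It therefore applies unchanged to networks with skip connections, or with biases independent of the weights, which are adjoined to $x^0$. The tuple $D$ may also be replaced by any uniformly bounded symmetric matrices that are computed from the forward pass and have a limit joint distribution almost surely. Weights shared between layers are not covered by Lemma~\ref{lem:key}.

\appendix

\section{Review on Conditioning}\label{app}

We derive Proposition~\ref{prop:CS} from its deterministic case. If the whole sequences $(V(N))_N$ and $(A(N))_N$ are independent, this is Fubini's theorem. Since we assume independence only for each $N$, as \cite{CH} does, we argue through probabilities at fixed $N$.

Fix a monomial $M$ and $\varepsilon>0$. For a tuple $a$ of $N\times N$ matrices, let $E_N(a)$ be the event
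\[
\bigl|\tr M(V(N),V(N)^\top,a)-\tau(M(w,w^*,d))\bigr|>\varepsilon,
\]
and for deterministic $a$ put $p_N(a)=\Prob(E_N(a))$. Suppose that the deterministic tuples $a_N$ are symmetric, uniformly bounded, and converge in distribution to $d$. Apply the deterministic case to copies of the $V(N)$ that are independent for different $N$. The second Borel--Cantelli lemma gives
\begin{equation}\label{eq:sum}
\sum_N p_N(a_N)<\infty .
\end{equation}

Enumerate the monomials in $L$ variables as $M_1,M_2,\dots$, and put
\[
\Delta(a)=\sum_{j}2^{-j}\min\bigl\{1,|\tr M_j(a)-\tau(M_j(d))|\bigr\}.
\]
Since $\Delta(A(N))\to0$ almost surely, there are constants $\eta_N\to0$ such that almost surely $\Delta(A(N))\le\eta_N$ for all large $N$. To see this, choose $N_1<N_2<\cdots$ with $\Prob(\sup_{N\ge N_k}\Delta(A(N))>1/k)\le2^{-k}$, and let $\eta_N=1/k$ for $N_k\le N<N_{k+1}$.

Let $S_N$ be the set of symmetric tuples $a$ that obey the given norm bound and satisfy $\Delta(a)\le\eta_N$. Almost surely $A(N)\in S_N$ for all large $N$; in particular these sets are eventually nonempty. Choose $a_N\in S_N$ with $2p_N(a_N)\ge\sup_{S_N}p_N$. Conditioning on $A(N)$ gives
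\[
\Prob\bigl(\{A(N)\in S_N\}\cap E_N(A(N))\bigr)\le2p_N(a_N),
\]
which is summable by \eqref{eq:sum}. By the first Borel--Cantelli lemma, almost surely only finitely many of the events $E_N(A(N))$ occur. Letting $M$ range over all monomials and $\varepsilon$ over the positive rationals proves the proposition. \qed

\end{document}
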